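# The Vanishing Price of Differential Privacy for Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much differential privacy adds to the minimax regret of online linear optimization with full information. Agarwal and Singh (2017) bound the addition by $\tilde O(1/\epsilon)$, and existing lower bounds say nothing about it once $T\gg1/\epsilon^2$. We give a game in the plane where it is $\Omega(1/\epsilon)$ at every large horizon, so their bound cannot be improved in general beyond logarithmic factors. In all three of their examples, however, it tends to zero. For experts, the cube and every other polytope, it is $\tilde\Theta(\min\{T,\ 1/\epsilon,\ 1/(\epsilon^2\sqrt T)\})$, provided the origin is interior to the loss set. On the Euclidean ball there is a further phase, where it falls to $\tilde\Theta(1/(\epsilon^6T^{3/2}))$.

## 1 Introduction

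An online learner often acts on data contributed by individuals. Differential privacy (Dwork et al., 2006) asks that its whole sequence of actions reveal little about any one of them. Agarwal and Singh (2017) showed that for linear losses this requirement has an additive cost. Feeding noisy prefix sums to Follow-the-Regularized-Leader adds $\tilde O(1/\epsilon)$ to its regret bound and leaves the leading term unchanged.

We ask how far this additive term can be reduced. Let $V(T)$ be the minimax regret over $T$ rounds, and let $V_\epsilon(T)$ be the minimax regret of $\epsilon$-differentially private learners. The *price of privacy* is
$$P_\epsilon(T)=V_\epsilon(T)-V(T).$$
The familiar bound $V_\epsilon(T)=\Omega(\min\{T,1/\epsilon\})$ determines the price only when $T\lesssim1/\epsilon^2$. At longer horizons, where Agarwal and Singh call privacy free, it is weaker than the trivial bound $V_\epsilon\ge V$. We find the price in this range up to logarithmic factors. Its dependence on $T$ is governed by the geometry of the game.

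### 1.1 Polytopes: The Price Tends to Zero

Whenever the origin is interior to the loss set, the price is $\tilde O(1/(\epsilon^2\sqrt T))$ (Theorem 3.2). We prove a matching lower bound for every polytope of decisions (Theorem 3.1). For these games, privacy costs as much as playing $\tilde\Theta(1/\epsilon^2)$ more rounds. The proof uses no formula for $V(T)$, and none is known in general.

### 1.2 Curved Sets: Faster Decay, or None

On the sphere the polytope rate holds until $T\approx1/\epsilon^4$, after which the price decays as $T^{-3/2}$ (Theorem 4.1). Eventually privacy costs less than one extra round. Under approximate privacy we also obtain the optimal dependence on the dimension in every phase.

At the other extreme, prediction with bounded logarithmic loss has price $\Omega(1/\epsilon)$ for all $T\ge5/\epsilon$ (Theorem 5.1). Table 1 collects the results.

| Game | Previous upper bound | Price (this paper) | $V(T)$ |
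|---|---|---|---|
| Experts, cube, other polytopes | $\tilde O(1/\epsilon)$ | $\tilde\Theta\big(\frac1{\epsilon^2\sqrt T}\big)$ | $\Theta(\sqrt T)$ |
| Sphere | $\tilde O(1/\epsilon)$ | $\tilde\Theta\big(\min\big\{\frac1{\epsilon^2\sqrt T},\frac1{\epsilon^6T^{3/2}}\big\}\big)$ | $\sqrt T$ |
| Bounded logarithmic loss | $\tilde O(1/\epsilon)$ | $\tilde\Theta(1/\epsilon)$ | $\Theta(\log T)$ |

*Table 1. The price in fixed dimension, for small $\epsilon$ and $T\ge1/\epsilon^2$.*

### 1.3 Related Work

Private online learning and tree-based aggregation go back to Dwork et al. (2010); see also Chan et al. (2011). Agarwal and Singh (2017) observed that, for linear losses, identically distributed noise can be analyzed as a single initial perturbation. All our upper bounds start from this observation.

Later work improved the dependence on the number of experts (Asi et al., 2023; 2024). Asi et al. (2026) obtained regret $\tilde O(\sqrt T+1/\epsilon)$ with only polylogarithmic dependence on that number, and Li and Ye (2026) gave small-loss bounds. These results control the regret up to multiplicative factors, so they do not determine the difference $V_\epsilon-V$. Asi et al. (2023) also show that adaptive adversaries are harder. We consider oblivious ones.

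For short horizons, lower bounds of the order we state follow from batch results (Hardt and Talwar, 2010; Bun et al., 2014; Bassily et al., 2014). We include that range for completeness. Without privacy, the exact minimax regret is due to Cover (1965) for two experts and to Abernethy et al. (2008) for the ball. We use the dual description of the game from Abernethy et al. (2009).

### 1.4 Overview of Our Techniques

**Polytopes:** We first prove that $V$ grows regularly: $k$ more rounds are worth $\Theta(k/\sqrt T)$. For the upper bound, the privacy noise can be simulated by $\tilde O(1/\epsilon^2)$ moves of the adversary. For the lower bound, suppose the best vertex leads by $G$ near the end of the game. A short continuation forces a private learner to pay about $\epsilon^{-1}e^{-O(\epsilon G)}$. That is more than a non-private learner pays in $c/\epsilon^2$ rounds.

**The Sphere:** The minimax action stays inside the ball, which leaves room to cancel the bias caused by noise. This room runs out only in the last $\tilde O(1/\epsilon^2)$ rounds. The remaining bias is radial, and a radial bias costs the learner only its square. The lower bound ends the game with a small outward drift whose exact direction a private learner cannot find.

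## 2 Model and Preliminaries

**Online Linear Optimization:** Let $\mathcal X,\mathcal Y\subset\mathbb R^N$ be compact and convex. We work with gains, the negatives of losses. A sequence $g_1,\dots,g_T\in\mathcal Y$ is fixed in advance. In round $t$ the learner, who knows $T$, chooses $x_t\in\mathcal X$ and then sees $g_t$. With $S_t=\sum_{s\le t}g_s$ and $h(S)=\max_{x\in\mathcal X}\langle S,x\rangle$,
$$\mathrm{Regret}=h(S_T)-\sum_{t=1}^T\langle g_t,\mathbb Ex_t\rangle .$$
The three games of Agarwal and Singh are:

- *Experts:* $\mathcal X$ is the simplex and $\mathcal Y=[-1,1]^N$.
- *Cube:* $\mathcal X=[-1,1]^N$ and $\mathcal Y$ is the unit $\ell_1$ ball.
- *Sphere:* $\mathcal X=\mathcal Y$ is the unit Euclidean ball.

**Definition 2.1 (Differential Privacy).** A learner $\mathcal A$ is $(\epsilon,\delta)$-private if $\mathbb P(\mathcal A(g)\in E)\le e^\epsilon\,\mathbb P(\mathcal A(g')\in E)+\delta$ for all measurable $E\subseteq\mathcal X^T$ and all sequences $g,g'$ that differ in one round.

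Let $V_{\epsilon,\delta}(T)$ be the infimum of the worst-case regret over such learners, and let $P_{\epsilon,\delta}=V_{\epsilon,\delta}-V$. We omit $\delta$ when it is zero, and we assume $\epsilon<1$ and $T\ge2$.

**Notation:** The norm $\|\cdot\|$ is Euclidean, $\|\mathcal Y\|_p=\max_{g\in\mathcal Y}\|g\|_p$, and $\Delta=\max_{g\in\mathcal Y;\,x,x'\in\mathcal X}\langle g,x-x'\rangle$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(NT)$, and of $\log(1/\delta)$ when Gaussian noise is used. The positive constants $c,C$ may depend on $\mathcal X,\mathcal Y$ in Section 3 and are absolute elsewhere. Online gradient descent gives $V(T)=O(\|\mathcal X\|_2\|\mathcal Y\|_2\sqrt T)$ (Zinkevich, 2003).

**Minimax Play:** Regret depends only on the means $\mathbb Ex_t$, which are functions of the past gains. So $V(T)$ is given by backward induction. For convex $f$ and $\lambda\ge0$, put
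$$(\mathcal B_\lambda f)(S)=\min_{x\in\mathcal X}\max_{g\in\mathcal Y}\big[f(S+\lambda g)-\lambda\langle g,x\rangle\big].$$
Write $\mathcal B=\mathcal B_1$ and $W_k=\mathcal B^kh$. Then $V(T)=W_T(0)$. Let $\pi_k(S)$ be the minimizer of least norm in the definition of $W_k(S)$, so that
$$W_{k-1}(S+g)-\langle g,\pi_k(S)\rangle\le W_k(S)\qquad\text{for all }g\in\mathcal Y.\tag{1}$$
Applying the minimax theorem in each round gives
$$(\mathcal B_{\lambda_1}\cdots\mathcal B_{\lambda_m}f)(S)=\sup\ \mathbb E\Big[f\Big(S+\sum_t\lambda_tg_t\Big)-\sum_t\lambda_th(\mu_t)\Big].\tag{2}$$
The supremum is over finitely supported random sequences in $\mathcal Y^m$, and $\mu_t=\mathbb E[g_t\mid g_1,\dots,g_{t-1}]$. In particular, $\mathcal B_\lambda$ is monotone and preserves convexity. If $0\in\mathcal Y$, then $\mathcal Bf\ge f$.

**Tree-Based Aggregation:** Let $H=\lceil\log_2T\rceil+1$. The protocol adds an independent draw from a distribution $\mathcal D$ to the sum of each dyadic block of rounds. Each gain enters at most $H$ blocks, and each prefix is a disjoint union of at most $H$ blocks. Following Agarwal and Singh, we pad each prefix estimate with fresh draws. For every $0\le t<T$, the estimate $\tilde S_t$ is then distributed as $S_t+Z$, where $Z$ is a sum of exactly $H$ independent draws.

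The next fact follows from the standard additive mechanisms and composition (Hardt and Talwar, 2010; Dwork and Roth, 2014).

**Fact 2.2.** *The sequence $(\tilde S_t)$ is:*

*(a) $\epsilon$-private if $\mathcal D$ has independent Laplace coordinates of scale $2H\|\mathcal Y\|_1/\epsilon$;*

*(b) $\epsilon$-private on the sphere if $\mathcal D$ has density proportional to $e^{-\epsilon\|z\|/(2H)}$;*

*(c) $(\epsilon,\delta)$-private on the sphere if $\mathcal D=\mathcal N(0,\,8H\epsilon^{-2}\ln(2/\delta)I)$.*

**Remark 2.3.** In a regret analysis we may modify $Z$ on an event of probability $T^{-3}$. This changes the regret by at most $\Delta/T^2$. The algorithms themselves use the unmodified noise.

## 3 Polytopes: The Price Tends to Zero

Our main result for polytopes is the following.

**Theorem 3.1.** *Let $\mathcal X$ be a polytope with at least two vertices, and let $0$ be interior to $\mathcal Y$. There are $c,\epsilon_0,T_0>0$ such that, for all $\epsilon\le\epsilon_0$, $\delta\le\epsilon^4$ and $T\ge T_0$,*
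$$c\,\Phi\le P_{\epsilon,\delta}(T)\le P_\epsilon(T)\le\tilde O(\Phi),\qquad\text{where }\Phi=\min\Big\{T,\ \frac1\epsilon,\ \frac1{\epsilon^2\sqrt T}\Big\}.$$

Multiplying $\mathcal Y$ and dividing $\mathcal X$ by the same number changes neither regret nor privacy. So when $0$ is interior to $\mathcal Y$, we may assume
$$\pm e_1,\dots,\pm e_N\in\mathcal Y.\tag{3}$$

The upper bound uses the template of Agarwal and Singh with the minimax strategy in place of the regularized leader. We make no claim about its running time.

> **Algorithm 1: Minimax Play on Noisy Sums**
>
> For $t=1,\dots,T$:
> 1. Play $x_t=\pi_{T-t+1}(\tilde S_{t-1})$.
> 2. Pass $g_t$ to the aggregation protocol.

**Theorem 3.2.** *For any compact convex $\mathcal X,\mathcal Y$, Algorithm 1 with the noise of Fact 2.2(a) is $\epsilon$-private and has regret at most $V(T)+\mathbb Eh(Z)=V(T)+\tilde O(1/\epsilon)$. Under (3), its regret is also at most*
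$$\Big(1+\frac kT\Big)V(T)+\frac\Delta{T^2},\qquad\text{where }k=\tilde O\Big(\frac{N\|\mathcal Y\|_1^2}{\epsilon^2}\Big).$$

The first bound is the argument of Agarwal and Singh applied to $\pi_k$. The second is the improvement.

**Corollary 3.3.** *Fix $N\ge2$, and let $\epsilon$ be small and $T\ge1/\epsilon^2$. For experts and for the cube, $P_\epsilon(T)=\tilde\Theta(1/(\epsilon^2\sqrt T))$.*

### 3.1 Regularity of the Minimax Regret

We first show that many small moves can simulate one large move.

**Lemma 3.4.** *Assume (3). Let $f$ be convex, and let $\zeta$ be a mean-zero random variable with $|\zeta|\le b$. For every integer $j\ge3b^2$ and every $i$, we have $\mathbb Ef(S+\zeta e_i)\le(\mathcal B^jf)(S)$.*

*Proof.* Let $w$ be a sum of $j$ independent fair signs. Since $\mathbb Ew^2=j$ and $\mathbb Ew^4\le3j^2$, Hölder's inequality gives $\mathbb E|w|\ge\sqrt{j/3}\ge b$. The function $\varphi(s)=\frac12[f(S+se_i)+f(S-se_i)]$ is convex and even, so it is nondecreasing for $s\ge0$. Bounding $f$ by its chord and using Jensen's inequality,
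$$\mathbb Ef(S+\zeta e_i)\le\varphi(b)\le\mathbb E\varphi(|w|)=\mathbb Ef(S+we_i).$$
The last expression is at most $(\mathcal B^jf)(S)$ by (2). ∎

**Lemma 3.5 (Regular Growth).** *The ratio $V(T)/T$ is nonincreasing. Under (3), there is an integer $r=r(\mathcal Y)$ such that $V(T+r)\ge(1+1/T)V(T)$ for all $T$. Consequently, for $r\le j\le T$,*
$$\frac j{4r}\cdot\frac{V(T)}T\le V(T+j)-V(T)\le j\cdot\frac{V(T)}T.$$

*Proof.* Let $F(\lambda_1,\dots,\lambda_m)=(\mathcal B_{\lambda_1}\cdots\mathcal B_{\lambda_m}h)(0)$. By (2), $F$ is subadditive and positively homogeneous on $\mathbb R_{\ge0}^m$. Note that $\mathcal B_0$ is the identity.

In $\mathbb R^{T+1}$ we have $T\mathbf 1=\sum_t(\mathbf 1-e_t)$. Hence $TV(T+1)\le(T+1)V(T)$, which is the first claim.

Next we show that $\mathcal B_2f\le\mathcal B^{r+1}f$ for convex $f$, where $r=\lceil48N^2\|\mathcal Y\|_\infty^2\rceil+1$. Let $g\in\mathcal Y$ be random with mean $\mu$, and put $d=2(g-\mu)$. Then $|Nd_i|\le4N\|\mathcal Y\|_\infty$. By convexity and Lemma 3.4,
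$$\mathbb Ef(S+2g)\le\frac1N\sum_i\mathbb Ef(S+2\mu+Nd_ie_i)\le(\mathcal B^{r-1}f)(S+2\mu).$$
Two deterministic moves equal to $\mu$ give $(\mathcal B^{r-1}f)(S+2\mu)-2h(\mu)\le(\mathcal B^{r+1}f)(S)$. The operator inequality now follows from (2).

In $\mathbb R^T$ we have $(T+1)\mathbf 1=\sum_t(\mathbf 1+e_t)$. Therefore
$$(T+1)V(T)\le\sum_tF(\mathbf 1+e_t)\le TV(T+r).$$
For the last claim, iterate this inequality $\lfloor j/r\rfloor\ge j/(2r)$ times, at horizons at most $2T$, and use that $V$ is nondecreasing. ∎

### 3.2 Proof of Theorem 3.2

**Privacy:** The actions are a post-processing of $(\tilde S_t)$.

**Regret Analysis:** The expected gain in round $t$ depends only on the law of that round's noise. We may therefore compute the total with a single copy of $Z$. Summing (1) along the path $Z+S_t$ and using Jensen's inequality,
$$\sum_t\langle g_t,\mathbb Ex_t\rangle\ge\mathbb E[h(S_T+Z)-W_T(Z)]\ge h(S_T)-\mathbb EW_T(Z).$$
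So, for any mean-zero noise,
$$\mathrm{Regret}\le\mathbb EW_T(Z).\tag{4}$$
Subadditivity of $h$ gives $W_T(Z)\le V(T)+h(Z)$, which proves the first bound.

For the second, let $b=2H^2\|\mathcal Y\|_1\epsilon^{-1}\ln(NHT^3)$. Then $\|Z\|_\infty\le b$ except with probability $T^{-3}$. By Remark 2.3 we may replace each $Z_i$ by $Z_i\mathbf 1[|Z_i|\le b]$. The coordinates remain independent and symmetric. Applying Lemma 3.4 to one coordinate at a time gives
$$\mathbb EW_T(Z)\le V(T+k),\qquad k=N\lceil3b^2\rceil.$$
Finally, $V(T+k)\le(1+k/T)V(T)$ because $V(T)/T$ is nonincreasing. ∎

### 3.3 Proof of Theorem 3.1

The upper bound follows from Theorem 3.2 and the trivial bound $\Delta T$. For the lower bound we use the following form of the usual two-point argument. It holds for any $\mathcal X$ and $\mathcal Y$.

**Lemma 3.6.** *Let $y,y'\in\mathcal Y$ satisfy $[h(y)-\langle y,x\rangle]+[h(y')-\langle y',x\rangle]\ge a$ for all $x\in\mathcal X$. Take two sequences that agree outside a block of $j$ rounds, on which one equals $y$ and the other equals $y'$. Let $A$ be the expected sum of $h(y)-\langle y,x_t\rangle$ over the block on the first sequence. Define $A'$ in the same way with $y'$ on the second. Every $(\epsilon,\delta)$-private learner satisfies*
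$$e^{\epsilon j}(A+\Delta j^2\delta)+A'\ge aj.$$

*Proof.* The sum defining $A$ lies in $[0,\Delta j]$. By group privacy, the two output laws are $(\epsilon j,\,je^{\epsilon j}\delta)$-close. So the expectation of this sum on the second sequence is at most $e^{\epsilon j}(A+\Delta j^2\delta)$. By hypothesis it is at least $aj-A'$. ∎

Let $\mathcal X$ have $M$ vertices. Since $0$ is interior to $\mathcal Y$, there are $a>0$ and vectors $y_v\in\mathcal Y$ with $\langle y_v,v-w\rangle\ge a$ for all vertices $w\ne v$. Any two of these vectors satisfy the hypothesis of Lemma 3.6, as one checks on the vertices.

Let $G(S)$ be the gap between the two largest values of $\langle S,v\rangle$ over vertices $v$, counted with multiplicity. The next lemma is proved in Appendix A.

**Lemma 3.7.** *For $0<\eta\le1/(2\Delta)$,*
$$W_k(S)\le h(S)+\frac M\eta\exp\big(\eta^2\Delta^2k-\eta G(S)\big).$$
*Also $W_k(S)\le h(S)+\Delta k$, and $W_k(S)=h(S)$ if $G(S)\ge\Delta k$. Finally, $W_k(S)\ge h(S)+c\sqrt k-G(S)/2$.*

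Taking $S=0$ in the last inequality gives $V(T)\ge c\sqrt T$.

**The Last Rounds:** Fix a private learner and a prefix of length $T-n$ with sum $S$. Let $U$ be the supremum, over continuations of this prefix, of
$$h(S_T)-\sum_{t>T-n}\langle g_t,\mathbb Ex_t\rangle.$$
Continuing with zeros shows that $U\ge h(S)$.

Let $v,v'$ be the best two vertices at $S$, and write $G=G(S)$. Continue with $j\le n$ copies of $y_v$ or of $y_{v'}$, followed by zeros. Comparing with $v$ in the first case and $v'$ in the second gives $U-h(S)\ge\max\{A,A'-G\}$. By Lemma 3.6,
$$U-h(S)\ge\frac{aj-G}{1+e^{\epsilon j}}-\Delta j^2\delta.\tag{5}$$

**Short Horizons:** Take the empty prefix and $j=\min\{T,\lfloor1/\epsilon\rfloor\}$. For small $\epsilon$, (5) gives $V_{\epsilon,\delta}(T)\ge aj/5$. Since $V(T)\le C\sqrt T$, this proves the theorem for $T_0\le T\le c_1/\epsilon^2$, with $T_0$ large and $c_1$ small.

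**Long Horizons:** Let $T>c_1/\epsilon^2$, and set
$$\eta=\frac{25M\epsilon}a,\qquad k=\Big\lfloor\min\Big\{\frac{c_1}{\epsilon^2},\frac1{\eta^2\Delta^2}\Big\}\Big\rfloor,\qquad n=\lceil\epsilon^{-3/2}\rceil.$$
For small $\epsilon$ we have $\eta\Delta\le1/2$, $k=\Theta(1/\epsilon^2)$ and $2\max\{n,r\}\le k\le T$. We claim that $n$ private rounds are essentially as costly as $k$ non-private ones: after every prefix,
$$U\ge W_k(S)-4\Delta\epsilon\,\mathbf 1[G<\Delta k].\tag{6}$$
Lemma 3.7 gives $W_k(S)-h(S)\le\frac a{9\epsilon}e^{-\epsilon G/a}$. There are three cases.

- If $G\ge\Delta k$, then $W_k(S)=h(S)\le U$.
- If $an/2<G<\Delta k$, then $W_k(S)-h(S)\le\frac a{9\epsilon}e^{-1/(2\sqrt\epsilon)}$, which is at most $4\Delta\epsilon$ for small $\epsilon$.
- Otherwise $G\le an/2$, and $j=\lceil G/a+1/\epsilon\rceil$ is at most $n$. Here $aj-G\ge a/\epsilon$, $1+e^{\epsilon j}\le9e^{\epsilon G/a}$ and $j^2\delta\le4\epsilon$. So (5) gives $U-h(S)\ge\frac a{9\epsilon}e^{-\epsilon G/a}-4\Delta\epsilon$.

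This proves (6).

The error term in (6) does not decay with $T$, so we cannot simply subtract it. Instead we bound it by the value of a longer game. By Lemma 3.7, there is an integer $K$ with $k\le K\le Ck^2$ such that $W_K(S)\ge W_k(S)+k$ whenever $G(S)<\Delta k$. Since $W_K\ge W_k$ everywhere, (6) implies
$$U\ge(1+\gamma)W_k(S)-\gamma W_K(S),\qquad\gamma=4\Delta\epsilon/k.$$

Now draw the prefix, of length $m=T-n$, from any finitely supported distribution. The learner's expected gain on it is at most $\Gamma=\mathbb E\sum_{t\le m}h(\mu_t)$. Its worst-case regret is therefore at least
$$\mathbb EU-\Gamma\ge(1+\gamma)\big(\mathbb EW_k(S_m)-\Gamma\big)-\gamma\big(\mathbb EW_K(S_m)-\Gamma\big).$$
By (2), the second bracket is at most $V(m+K)$, and the supremum of the first is $V(m+k)$. Hence
$$V_{\epsilon,\delta}(T)\ge V(m+k)-\gamma\big(V(m+K)-V(m+k)\big).$$
Since $T+k/2\le m+k\le2T$, Lemma 3.5 gives
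$$P_{\epsilon,\delta}(T)\ge\Big(\frac k{8r}-\gamma K\Big)\frac{V(T)}T\ge\Big(\frac1{8r}-C\epsilon\Big)\frac{kV(T)}T\ge\frac c{\epsilon^2\sqrt T}.\qquad∎$$

## 4 The Sphere: A Faster Decay

In this section $\mathcal X=\mathcal Y$ is the unit ball and $N\ge2$. Define
$$\Psi(D)=\min\Big\{T,\ D,\ \frac{D^2}{\sqrt T},\ \frac{D^6}{T^{3/2}}\Big\}.$$
The minimum passes from one term to the next at $T=D$, $T=D^2$ and $T=D^4$.

**Theorem 4.1.** *There are absolute constants $c,\epsilon_0,T_0>0$ such that the following hold for $\epsilon\le\epsilon_0$ and $T\ge T_0$.*

1. *If $0<\delta\le1/T$, then $c\,\Psi(\sqrt N/\epsilon)\le P_{\epsilon,\delta}(T)\le\tilde O(\Psi(\sqrt N/\epsilon))$.*
2. *Under pure privacy, $c\,\Psi(\sqrt N/\epsilon)\le P_\epsilon(T)\le\tilde O(\Psi(N/\epsilon))$. Moreover, $P_\epsilon(T)\ge c\,\Psi(N/\epsilon)$ if $T\le c(N/\epsilon)^4$.*

We recall why $V(T)=\sqrt T$ (Abernethy et al., 2008). With $q=\|S\|^2+k$, concavity gives
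$$\sqrt{\|S+g\|^2+k-1}\le\sqrt q+\langle g,S/\sqrt q\rangle.$$
By induction, $W_k(S)\le\sqrt{\|S\|^2+k}$.

Conversely, choose each $g_t$ to be a unit vector orthogonal to $S_{t-1}$, with its sign chosen so that $\langle g_t,\mathbb Ex_t\rangle\le0$. This sequence is deterministic, and $\|S_t\|=\sqrt t$. We call it *orthogonal play*.

The last term of $\Psi$ requires a new algorithm. Let $p(s)=1+\frac s2+\frac{3s^2}8+\frac{5s^3}{16}+\frac{35s^4}{128}$, the fourth Taylor polynomial of $(1-s)^{-1/2}$. Define
$$\psi(q)=\begin{cases}T^{-1/2}\,p(1-q/T),&0\le q\le T,\\ q^{-1/2},&q\ge T,\end{cases}\qquad F_k(S)=\psi(\|S\|^2+k)\,S.$$
Algorithm 2 estimates $F_k(S_{t-1})$ with small bias. It adds more noise and extrapolates back, as in the simulation-extrapolation method of Cook and Stefanski (1994).

> **Algorithm 2: Bias-Corrected Play on the Sphere**
>
> For $t=1,\dots,T$:
> 1. Let $k=T-t+1$ and $y=\tilde S_{t-1}$. Draw a fresh copy $Z'$ of $Z$.
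> 2. Let $\hat x=2F_k(y)-\frac12F_k(y+Z')-\frac12F_k(y-Z')$.
> 3. Play the projection $x_t$ of $\hat x$ onto the unit ball.
> 4. Pass $g_t$ to the aggregation protocol.

### 4.1 Proof of Theorem 4.1: Lower Bounds

We need distributions whose mean a private algorithm cannot locate. The following lemma is proved in Appendix B.

**Lemma 4.2 (Hidden Means).** *Let $n\ge1$, $0<\sigma\le1/2$ and $u=n\sigma$. For each case below there are a random $\theta\in\mathbb R^{N-1}$ and random unit vectors $\xi_1,\dots,\xi_n\in\mathbb R^{N-1}$ with these properties. Given $\theta$, the $\xi_i$ are i.i.d. with mean $\theta$. Also $\mathbb E\|\theta\|^2=\sigma^2$ and $\mathbb E\|\theta\|^4\le3\sigma^4$. Finally, every $(\epsilon,\delta)$-private function $z$ of $(\xi_1,\dots,\xi_n)$ with $\|z\|\le1$ satisfies*
$$\mathbb E\langle\theta,z\rangle\le\kappa\sigma\sqrt{\mathbb E\|z\|^2}+6n\sigma^2\delta.$$
*The two cases are:*

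*(i) $\delta\ge0$, $D=\sqrt N/\epsilon$ and $\kappa=3u/D$;*

*(ii) $\delta=0$, $D=N/\epsilon$ and $\kappa=2\sqrt{u/D}$.*

We treat both cases together, and write $\tau=\sqrt T$.

**Short Horizons:** Take $n=\min\{T,\lfloor D\rfloor\}$ and $\sigma=1/100$, so that $\kappa\le1/5$. Play $\xi_1,\dots,\xi_n$ in a hyperplane, followed by zeros. By the inequalities of Jensen and Hölder, $\mathbb E\|S_T\|\ge n\,\mathbb E\|\theta\|\ge u/\sqrt3$. The learner gains at most $\kappa u+6u^2\delta\le0.26u$. So its regret is at least $0.3u$. After subtracting $\tau$, this proves the lower bounds when $T\ge T_0$ and $\tau\le c_0D$, for a small $c_0\le1$.

**Long Horizons:** The main step is the following.

**Lemma 4.3.** *Let $\tau\ge400$, $\delta\le1/T$ and $2\le n\le\tau/2$. Put $\alpha=n/\tau$. If Lemma 4.2 applies with $\kappa\le\alpha/4$, then for an absolute constant $C_0$,*
$$P_{\epsilon,\delta}(T)\ge\frac{u^2}{10\tau}-C_0\,\frac{n^3+u^4}{\tau^3}.$$

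*Proof.* Use orthogonal play for $T-n$ rounds. The learner gains at most zero, and the sum is $re_0$ for a unit vector $e_0$ and $r=\sqrt{T-n}\ge\tau/2$. Identify $e_0^\perp$ with $\mathbb R^{N-1}$. In the last $n$ rounds play the unit vectors
$$\alpha e_0+\sqrt{1-\alpha^2}\,\xi_i,\qquad i=1,\dots,n.$$

*The comparator's gain.* Let $w=\sum_i\xi_i$, $R=r+n\alpha$ and $X=(1-\alpha^2)\|w\|^2$. Then $\tau/2\le R\le5\tau/4$, and
$$\|S_T\|=\sqrt{R^2+X}\ge R+\frac X{2R}-\frac{X^2}{8R^3}.$$
We have $\mathbb E\|w\|^2=n+n(n-1)\sigma^2\ge n+u^2/2$. Given $\theta$, the vector $w-n\theta$ is a sum of $n$ independent centered vectors of norm at most $2$. Hence $\mathbb E\|w\|^4\le C(n^2+u^4)$.

Since $n\alpha/r\le2\alpha^2$ and $n/(2r)\le\alpha$,
$$\frac{(1-\alpha^2)n}{2R}\ge\frac n{2r}(1-3\alpha^2)\ge\frac n{2r}-3\alpha^3.$$
Also $r+n/(2r)\ge\sqrt{r^2+n}=\tau$ and $(1-\alpha^2)/(4R)\ge0.15/\tau$. Together these give
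$$\mathbb E\|S_T\|\ge\tau+n\alpha+0.15\,\frac{u^2}\tau-C_0\,\frac{n^3+u^4}{\tau^3}.\tag{7}$$

*The learner's gain.* Consider one of the last $n$ rounds. Let $z$ be the component of $x_t$ in $e_0^\perp$, and let $s^2=\mathbb E\|z\|^2$. Then $\langle x_t,e_0\rangle\le1-\|z\|^2/2$. The vector $z$ is a private function of the $\xi_i$, and given $\theta$ it is independent of the current one. By Lemma 4.2,
$$\mathbb E\langle g_t,x_t\rangle\le\alpha-\frac{\alpha s^2}2+\kappa\sigma s+6n\sigma^2\delta\le\alpha+\frac{\kappa^2\sigma^2}{2\alpha}+6n\sigma^2\delta.$$
The total over $n$ rounds is at most
$$n\alpha+\frac{u^2}{32\tau}+\frac{6u^2}{\tau^2}\le n\alpha+0.05\,\frac{u^2}\tau.$$
Subtract this and $V(T)=\tau$ from (7). ∎

Now suppose $\tau>c_0D$, and let $D'=\min\{D,\tau\}\ge c_0D$. Fix $c_1\le2^{-10}$ with $C_0c_1^2\le1/20$. Whenever $u\le c_1\tau$ and $\kappa\le\alpha/4$, Lemma 4.3 gives
$$P_{\epsilon,\delta}(T)\ge\frac{u^2}{20\tau}-\frac{C_0n^3}{\tau^3}.\tag{8}$$

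In case (i), choose
$$\sigma=\frac{c_1D'}\tau,\qquad n=\Big\lfloor\min\Big\{\frac\tau2,\ \frac{c_1^2D'^2}{40C_0}\Big\}\Big\rfloor.$$
For suitable $\epsilon_0$ and $T_0$ we have $n\ge2$. Here $u=c_1D'\alpha\le c_1\tau$ and $\kappa\le3c_1\alpha\le\alpha/4$. So (8) gives
$$P_{\epsilon,\delta}(T)\ge\frac{c_1^2D'^2n^2}{40\tau^3}\ge c\min\Big\{\frac{D^2}\tau,\ \frac{D^6}{\tau^3}\Big\}.$$
This bound also holds when $\delta=0$.

In case (ii), choose $n=\lfloor\tau/2\rfloor$ and $u=c_1D'$. Then $\alpha\ge1/4$, $\sigma\le4c_1$ and $\kappa\le2\sqrt{c_1}\le\alpha/4$. So (8) gives $P_\epsilon(T)\ge c_0^2c_1^2D^2/(20\tau)-C_0$. This is at least $cD^2/\tau$ when $T\le cD^4$, for small enough $c$. ∎

### 4.2 Proof of Theorem 4.1: Upper Bounds

**Privacy:** Use the noise of Fact 2.2(b) with $D=N/\epsilon$, or that of Fact 2.2(c) with $D=\sqrt N/\epsilon$. Both algorithms post-process $(\tilde S_t)$.

**Regret Analysis:** In both cases the law of $Z$ is invariant under orthogonal maps. Gamma and Gaussian tail bounds give a radius $1\le b=\tilde O(D)$ with $\mathbb P(\|Z\|>b)\le T^{-3}$. By Remark 2.3, at a cost of $O(T^{-2})$ we may replace $Z$ and $Z'$ by zero whenever their norms exceed $b$. This preserves the invariance.

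Playing $0$ has regret at most $T$. By (4), Algorithm 1 has regret at most
$$\sqrt{T+b^2}\le\sqrt T+\min\{b,\ b^2/\sqrt T\}.$$
It remains to obtain $\sqrt T+Cb^6/T^{3/2}$. If $b>\sqrt T/30$, the last display already gives this. So assume $b\le\sqrt T/30$ and run Algorithm 2.

*The potential.* The function $\psi$ is $C^4$. Since all Taylor coefficients of $(1-s)^{-1/2}$ are positive,
$$0<\psi(q)\le\min\{q^{-1/2},\,3T^{-1/2}\},\qquad\psi'(q)\le-\tfrac12(q+T)^{-3/2}.\tag{9}$$
Define $\phi(q)=\sqrt T+\frac12\int_T^q\psi$. It is increasing, $\phi(T)=\sqrt T$, and $\phi(q)\ge\sqrt q$ for all $q\ge0$.

Write $\rho(S)=\sqrt{\|S\|^2+T}$. We have $|\psi^{(j)}(q)|\le C(q+T)^{-j-1/2}$ for $j\le4$. By the chain rule, in operator norm,
$$\|\nabla^jF_k(S)\|\le C\rho(S)^{-j}\qquad(j\le4,\ 1\le k\le T).\tag{10}$$
Fix a round, and write $S=S_{t-1}$, $\rho=\rho(S)$ and $q=\|S\|^2+k$. Within distance $2b$ of $S$, the function $\rho(\cdot)$ stays between $0.9\rho$ and $1.1\rho$.

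*The bias before projection.* Since $Z'$ is symmetric, the bias of $\hat x$ is
$$\beta(S)=\mathbb E\big[2F_k(S+Z)-F_k(S+Z+Z')\big]-F_k(S).$$
Expand $F_k$ to second order at $S$. The constant terms cancel, and the linear terms have mean zero. The quadratic terms cancel because $Z+Z'$ has twice the covariance of $Z$. By (10), $\|\beta(S)\|\le Cb^3/\rho^3$. The same expansion applied to $\nabla F_k$ gives $\|\nabla\beta(S)\|\le Cb^3/\rho^4$.

Because $F_k$ is odd, $\beta(0)=0$. Using the derivative bound when $\|S\|\le\sqrt T$ and the first bound otherwise, we get
$$\|\beta(S)\|\le C\|S\|\,b^3/\rho^4.$$

*The projection.* By (10) and (9), for an absolute constant $C_1$,
$$\|\hat x-F_k(y)\|\le\frac{C_1b^2}{\rho(y)^2},\qquad\|F_k(y)\|\le\frac{\|y\|}{\sqrt{\|y\|^2+k}}\le1-\frac k{2\rho(y)^2}.$$
So the projection is inactive when $k\ge2C_1b^2$. It is also inactive when $\|S\|\le\sqrt T/30$, since then $\|\hat x\|\le9T^{-1/2}(\|S\|+2b)<1$. In the remaining case it moves $\hat x$ by at most $Cb^2/\rho^2\le C\|S\|b^2/\rho^3$.

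By orthogonal invariance, $\mathbb Ex_t$ is a multiple of $S$. Therefore
$$\mathbb Ex_t=(\psi(q)+\gamma)S,\qquad|\gamma|\le\frac{Cb^3}{\rho^4}+\frac{Cb^2}{\rho^3}\,\mathbf 1[k<2C_1b^2].\tag{11}$$

*One round.* Let $q_t=\|S_t\|^2+T-t$ and $s=\langle g_t,S\rangle$. Then $q_{t-1}=q$ and $0\le q_t\le q+2s$. Since $|2s|\le\rho^2$, every $q'$ between $q$ and $q+2s$ satisfies $q'+T\le3\rho^2$. By (9) and Taylor's theorem,
$$\phi(q_t)\le\phi(q+2s)\le\phi(q)+\psi(q)s-\frac{s^2}{11\rho^3}.$$
Combining this with (11) and $\rho\ge\sqrt T$,
$$\phi(q_t)-\phi(q_{t-1})-\langle g_t,\mathbb Ex_t\rangle\le|\gamma s|-\frac{s^2}{11\rho^3}\le3\gamma^2\rho^3\le\frac{Cb^6}{T^{5/2}}+\frac{Cb^4}{T^{3/2}}\,\mathbf 1[k<2C_1b^2].$$
Sum over $t$. Since $\phi(q_0)=\sqrt T$ and $\phi(q_T)\ge\|S_T\|$, the regret is at most $\sqrt T+Cb^6/T^{3/2}$. ∎

## 5 Logarithmic Loss: A Price That Persists

If the origin is not interior to $\mathcal Y$, the bound of Agarwal and Singh can be tight at every horizon. Let $x(p)=(\ln p,\ln(1-p))$, and take
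$$\mathcal X=\operatorname{conv}\{x(p):\tfrac14\le p\le\tfrac34\},\qquad\mathcal Y=\operatorname{conv}\{e_1,e_2\}.$$

**Theorem 5.1.** *In this game, $P_\epsilon(T)\ge1/(6\epsilon)$ for all sufficiently small $\epsilon$ and all $T\ge5/\epsilon$.*

*Proof.* **Non-private Regret:** We use the standard mixture forecaster (Cesa-Bianchi and Lugosi, 2006). Take a uniform grid of $\lceil\sqrt T\rceil+1$ points in $[1/4,3/4]$, including the endpoints. Play $x(\bar p)$, where $\bar p$ is the average of the grid points with weights proportional to $e^{\langle S_{t-1},x(p)\rangle}$. For each $g\in\mathcal Y$, the map $p\mapsto e^{\langle g,x(p)\rangle}$ is concave. So the regret against the grid is at most $\ln(\sqrt T+2)$.

The function $p\mapsto\langle S_T,x(p)\rangle$ is maximized at an endpoint or a stationary point, and its second derivative is at most $16T$ in absolute value. Restricting to the grid therefore loses at most $1/2$. Hence $V(T)\le\frac12\ln T+2$.

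**Private Regret:** Let $n=\lfloor1/\epsilon\rfloor$. Every $x\in\mathcal X$ has $x_1+x_2\le\ln\frac14$. So Lemma 3.6 applies to $e_1,e_2$ with $a=\ln\frac94$. On one of the two constant prefixes of length $n$, the regret is at least $an/(1+e)\ge n/5$. By symmetry, assume this prefix consists of copies of $e_1$. The learner gains at most $n\ln\frac34-n/5$ on it.

We show that this loss is never recovered, using the argument of Shtarkov (1987). Let $k=T-n\ge4n$. For a continuation $\omega\in\{e_1,e_2\}^k$, let $\Gamma(\omega)$ be the learner's expected gain on $\omega$. Every $x\in\mathcal X$ has $e^{x_1}+e^{x_2}\le1$. Summing out the rounds from last to first gives $\sum_\omega e^{\Gamma(\omega)}\le1$. Therefore
$$\max_\omega e^{h(S_T)-\Gamma(\omega)}\ge\sum_\omega e^{h(S_T)}\ge\sum_ip_i^{\,n}\binom ki p_i^{\,i}(1-p_i)^{k-i}.$$
Here $p_i=i/k$, and the last sum is over those $i$ with $\frac34-\frac1{2n}\le p_i\le\frac34$.

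There are at least $k/(4n)$ such $i$. For each, $p_i^{\,n}\ge\frac13(\frac34)^n$, and the binomial probability is at least $1/\sqrt{2k}$ (Cover and Thomas, 2006, Lemma 17.5.1). So the sum is at least $(\frac34)^n\sqrt k/(17n)$, and
$$V_\epsilon(T)\ge\frac n5+\frac12\ln k-\ln(17n).$$
Since $k\ge4T/5$, the price is at least $n/5-\ln n-5$. This exceeds $1/(6\epsilon)$ for small $\epsilon$. ∎

**Remark 5.2.** The same price occurs in a game with $V(T)=\Theta(\sqrt T)$. Replace $\mathcal X$ and $\mathcal Y$ by their products with $[-1,1]$, and let $w$ be a sum of $T$ fair signs. The new coordinate adds at most $\mathbb E|w|$ to the non-private value (Cover, 1965). Filling it with independent fair signs adds at least $\mathbb E|w|$ to both values.

## 6 Conclusion

The additive $\tilde O(1/\epsilon)$ term of Agarwal and Singh is optimal over all linear games. For their three examples, the true price decays as $T^{-1/2}$ or $T^{-3/2}$, up to logarithmic factors.

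Three gaps remain. We have not determined the logarithmic factors. Our bounds for polytopes do not match in their dependence on the dimension. On the sphere under pure privacy, our bounds can differ by a factor of order $N^3$ once $T\gtrsim(N/\epsilon)^4$. It would also be interesting to know which other decay rates occur, and whether the price can vanish under bandit feedback.

## References

- J. Abernethy, A. Agarwal, P. Bartlett, A. Rakhlin. A stochastic view of optimal regret through minimax duality. COLT, 2009.
- J. Abernethy, P. Bartlett, A. Rakhlin, A. Tewari. Optimal strategies and minimax lower bounds for online convex games. COLT, 2008.
- N. Agarwal, K. Singh. The price of differential privacy for online learning. ICML, 2017.
- H. Asi, V. Feldman, S. Kale, T. Koren, M. Singhal, K. Talwar. A few experts suffice: near-optimal (private) online learning with limited subscriptions. arXiv:2612.28113, 2026.
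- H. Asi, V. Feldman, T. Koren, K. Talwar. Private online prediction from experts: separations and faster rates. COLT, 2023.
- H. Asi, T. Koren, D. Liu, K. Talwar. Private online learning via lazy algorithms. NeurIPS, 2024.
- R. F. Barber, J. Duchi. Privacy and statistical risk: formalisms and minimax bounds. arXiv, 2014.
- R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS, 2014.
- M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
- N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.
- T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.
- J. Cook, L. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. JASA, 1994.
- T. Cover. Behavior of sequential predictors of binary sequences. Fourth Prague Conference on Information Theory, 1965.
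- T. Cover, J. Thomas. *Elements of Information Theory,* second edition. Wiley, 2006.
- C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
- C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC, 2010.
- C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy.* 2014.
- E. Even-Dar, M. Kearns, Y. Mansour, J. Wortman. Regret to the best vs. regret to the average. Machine Learning, 2008.
- M. Hardt, K. Talwar. On the geometry of differential privacy. STOC, 2010.
- B. Li, P. Ye. Private online prediction from experts with small losses. arXiv:2610.29575, 2026.
- Y. Shtarkov. Universal sequential coding of single messages. Problems of Information Transmission, 1987.
- T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. FOCS, 2017.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

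## Appendix A: Proof of Lemma 3.7

Let $v,v'$ be the best two vertices at $S$. For the first bound we measure gains relative to $v$, in the manner of Even-Dar et al. (2008). When the current sum is $S'$ and $i$ rounds remain, set
$$\omega_v=1,\qquad\omega_w=\exp\big(\eta\langle S',w-v\rangle+\eta^2\Delta^2i\big)\quad\text{for vertices }w\ne v.$$
Let $\Omega=\sum_w\omega_w$, and play $x=\sum_w\omega_ww/\Omega$.

Since $e^{s-s^2}\le1+s$ for $|s|\le1/2$, a gain $g$ multiplies each $\omega_w$ by at most $1+\eta\langle g,w-v\rangle$. So $\ln\Omega$ increases by at most $\eta\langle g,x-v\rangle$. Initially, $\ln\Omega\le Me^{\eta^2\Delta^2k-\eta G(S)}$. At the end, $\ln\Omega\ge\eta(h(S')-\langle S',v\rangle)$. Telescoping gives the first bound.

Playing $v$ in every round gives $W_k(S)\le h(S)+\max\{0,\Delta k-G(S)\}$. Together with $W_k\ge h$, this proves the next two claims.

For the last claim, choose a coordinate $i$ with $|v_i-v_i'|=\|v-v'\|_\infty$, and let $b=\sqrt{k/3}$. By Lemma 3.4,
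$$W_k(S)\ge\tfrac12\big[h(S+be_i)+h(S-be_i)\big]\ge h(S)+\tfrac12\big(b\|v-v'\|_\infty-G(S)\big).$$
The second inequality compares with $v$ in one term and $v'$ in the other. Distinct vertices are at distance bounded below, so the claim follows. ∎

## Appendix B: Proof of Lemma 4.2

Write $d=N-1\ge N/2$.

**Case (i).** This is the fingerprinting argument (Bun et al., 2014) with the Beta prior of Steinke and Ullman (2017). Let $2\nu+1=\sigma^{-2}$, and draw $p_1,\dots,p_d$ independently from $\mathrm{Beta}(\nu,\nu)$. Given these, let coordinate $j$ of each $\xi_i$ independently equal $d^{-1/2}$ with probability $p_j$, and $-d^{-1/2}$ otherwise. Then $\theta_j=(2p_j-1)/\sqrt d$. The moment conditions follow from Jensen's inequality and
$$\mathbb E(2p_j-1)^2=\sigma^2,\qquad\mathbb E(2p_j-1)^4=\frac3{(2\nu+1)(2\nu+3)}\le3\sigma^4.$$

The posterior mean of $\theta$ is $\sum_i\xi_i/(n+2\nu)$, and $z$ is independent of $\theta$ given the sample. Hence
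$$2\nu\,\mathbb E\langle\theta,z\rangle=\sum_i\mathbb E\langle\xi_i-\theta,z\rangle.$$
Fix $i$, and let $z'$ be the output when $\xi_i$ is resampled given $\theta$. Put $X=\langle\xi_i-\theta,z\rangle$ and $X'=\langle\xi_i-\theta,z'\rangle$. Both lie in $[-2,2]$. Conditional independence gives $\mathbb EX'=0$ and $\mathbb EX'^2\le\mathbb E\|z\|^2/d$.

Condition on $\theta$ and both samples, and apply privacy to the positive and negative parts. This gives $\mathbb EX_+\le e^\epsilon\mathbb EX'_++2\delta$ and $\mathbb EX_-\ge e^{-\epsilon}\mathbb EX'_--2\delta$. Therefore
$$\mathbb EX\le\sinh(\epsilon)\,\mathbb E|X'|+4\delta\le1.2\,\epsilon\sqrt{\mathbb E\|z\|^2/d}+4\delta.$$
Sum over $i$, and use $2\nu\ge\frac34\sigma^{-2}$ and $d\ge N/2$.

**Case (ii).** This is a packing argument with a contaminated distribution, as in Barber and Duchi (2014). Draw $v,\zeta_1,\dots,\zeta_n$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Independently for each $i$, let $\xi_i=v$ with probability $\sigma$, and $\xi_i=\zeta_i$ otherwise. Then $\theta=\sigma v$ satisfies the moment conditions.

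Let $Q_v$ be the law of the output given $v$, and let $Q$ be its law on the input $(\zeta_1,\dots,\zeta_n)$. The two inputs differ in at most $u$ entries in expectation. Group privacy and joint convexity of relative entropy give $\mathrm{KL}(Q_v\|Q)\le\epsilon u$. So the mutual information satisfies $I(v;z)\le\epsilon u$.

The coordinates of $v$ are independent, so $\sum_jI(v_j;z)\le I(v;z)$. Pinsker's inequality gives $d\cdot\mathbb E\big(\mathbb E[v_j\mid z]\big)^2\le2I(v_j;z)$. Hence
$$\mathbb E\big\|\mathbb E[v\mid z]\big\|^2\le\frac{2\epsilon u}d\le\frac{4u}D.$$
The Cauchy–Schwarz inequality, applied to $\mathbb E\langle\theta,z\rangle=\sigma\,\mathbb E\langle\mathbb E[v\mid z],z\rangle$, completes the proof. ∎
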